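# A Short Proof of the Sherali-Adams Bound for Max Independent Set on Noisy Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magen and Moharrami proved that a constant number of Sherali-Adams rounds estimate the independence number of any graph that is close to being minor-free. We give a short, self-contained proof of their theorem. Let $H$ have $h\ge2$ vertices and let $0<\epsilon\le1$. If an $n$-vertex graph is within $d\le n/2$ edge or vertex changes of an $H$-minor-free graph, then the integrality gap after $\lceil 4h^2/\epsilon\rceil^{2h}$ rounds is at most $1+\epsilon+4hd/n$. The proof uses no structure theorem, separator theorem, tree-width or density bound. Its main step is an induction on $h$: delete a few vertices of a breadth-first search tree and contract the small subtrees that remain.

## 1 Introduction

Max Independent Set is very hard to approximate in general, but it has approximation schemes on graphs that exclude a fixed minor. The classical schemes begin by computing a decomposition, and a few adversarial edges can make a decomposition hard to find. Magen and Moharrami [16] observed that the Sherali-Adams hierarchy avoids this difficulty, since the decomposition is needed only in the analysis.

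Their main result [16, Theorem 5] is the following. For every $h$-vertex graph $H$ and every $\epsilon>0$ there is a level $r=r(\epsilon,H)$ such that, on $n$-vertex graphs at distance $d=O(n/(h\sqrt{\log h}))$ from an $H$-minor-free graph, the level-$r$ relaxation has integrality gap at most
$$1+\epsilon+O\big(dh\sqrt{\log h}/n\big).$$
Their proof fixes the constant in the hypothesis so that $d\le n/4$.

We prove this theorem from first principles. Our version, Theorem 2, allows any $d\le n/2$, has an explicit $r$, and has noise term $4hd/n$. Like the original, it concerns the optimal value and does not round the fractional solution.

**Previous Work:** The proof in [16] rests on three results:

- the low tree-width partitions of DeVos et al. [9], which depend on the graph minor structure theorem;
- the exactness of Sherali-Adams on graphs of small tree-width [4];
- the density bound of Kostochka and Thomason [13, 19].

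The shortest route that we know from the literature uses separators instead. Following Lipton and Tarjan [15], one applies a separator theorem recursively until all components have bounded size. Bansal, Reichman and Umboh [3] point out that the noise can be absorbed into the deleted set. Sherali-Adams is exact on bounded sets, so the theorem follows, and we regard this derivation as known.

The work in that derivation lies in the separator theorem of Alon, Seymour and Thomas [1], or a later variant [17, 5, 7, 14], and in the analysis of the recursion. The proofs in [1, 17, 7, 14] sweep through the graph while maintaining a clique minor and controlling the boundary of the unexplored part.

Two other methods also avoid the structure theorem. Dvořák [11] obtains low tree-width decompositions through a game played on chordal partitions. The star contractions of Czygrinow, Hańćkowiak and Wawrzyniak [8] give small clusters in minor-free graphs of bounded degree, using a density bound. For noisy planar graphs, a near-optimal independent set can also be found, by local search [6] or by LP rounding [3].

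**Techniques:** We keep the outline of the separator route, but replace both the separator theorem and the recursion by one direct induction (Lemma 2). In a breadth-first search tree we delete every $\ell$-th layer, and then every vertex with many descendants before the next deleted layer. What remains of the tree consists of small subtrees. Between two deleted layers, all of these hang from one connected set, so contracting them lowers the size of the excluded clique by one. After $h-2$ repetitions no edges are left.

That minor-free graphs can be cut into small components is known, and several ingredients of our argument have precedents. Induction on $h$ through breadth-first layers goes back to Wagner [20]. Deleting every $\ell$-th layer is Baker's technique [2]. Klein, Plotkin and Rao [12] iterate it to get components of small weak diameter, although these may have many vertices. Repeated contraction appears in [8].

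The closest work is that of Bonnet, Korhonen, Le, Li and Masařík [5], who reweight vertices by their number of descendants in a search tree. They consider simply deleting the vertices above a threshold, and set this aside because nothing bounds the number of iterations. In our argument the contraction supplies such a bound, although it gives much larger separators than theirs. We have not found this argument in the literature.

The two remaining lemmas are not new. Lemma 1 is the standard local-distribution property of Sherali-Adams, and Lemma 3, together with its proof, is due to Duchet and Meyniel [10]. Both take only a few lines, and we prove them in full.

Section 2 contains the definitions. Section 3 treats minor-free graphs, Section 4 adds the noise, and Section 5 discusses the number of rounds.

## 2 Preliminaries

Graphs are finite and simple, and $\alpha(G)$ is the independence number of $G$. For a real function $f$ on the vertices, $f(S)$ denotes $\sum_{v\in S}f(v)$.

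**Minors.** If $H$ has $h$ vertices, then every $H$-minor-free graph is $K_h$-minor-free. A $K_2$-minor-free graph has no edges. The only other fact about minors that we use is the following.

**Observation.** *Let $R,P_1,\dots,P_k$ be disjoint connected vertex sets in a $K_h$-minor-free graph, and suppose that every $P_i$ has a neighbour in $R$. Keep only $P_1,\dots,P_k$ and contract each to a vertex. The resulting graph is $K_{h-1}$-minor-free.*

Indeed, $R$ would extend a $K_{h-1}$ minor of that graph to a $K_h$ minor.

**The Sherali-Adams Hierarchy.** The standard LP for Max Independent Set maximizes $\sum_v x_v$ subject to $0\le x_v\le1$, and $x_u+x_v\le1$ for every edge $uv$.

Its level-$r$ lifting [18] has a variable $w[I,J]\ge0$ for all disjoint $I,J\subseteq V(G)$ with $|I\cup J|\le r$. This variable stands for $\prod_{i\in I}x_i\prod_{j\in J}(1-x_j)$. We require $w[\emptyset,\emptyset]=1$ and, whenever $|I\cup J|<r$,
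$$w[I\cup\{v\},J]+w[I,J\cup\{v\}]=w[I,J]\qquad\text{for } v\notin I\cup J,\tag{1}$$
$$w[I\cup\{u\},J]+w[I\cup\{v\},J]\le w[I,J]\qquad\text{for } uv\in E(G).\tag{2}$$
A term whose two sets intersect is read as $0$.

We call the vector $y_v=w[\{v\},\emptyset]$ a *level-$r$ solution*. It satisfies $0\le y_v\le 1$. The *integrality gap* is the maximum of $y(V(G))/\alpha(G)$ over all level-$r$ solutions. Some authors allow sets of size $r+1$ at level $r$, which only strengthens the relaxation.

**Lemma 1.** *If $y$ is a level-$r$ solution for $G$ and $|S|\le r$, then $y(S)\le\alpha(G[S])$.*

*Proof.* Repeated use of (1) gives $w[I,\emptyset]=\sum_{I\subseteq A\subseteq S}w[A,S\setminus A]$ for every $I\subseteq S$. So the numbers $w[A,S\setminus A]$ define a random set $A\subseteq S$ with $\Pr[I\subseteq A]=w[I,\emptyset]$. For an edge $uv$ inside $S$, inequality (2) with $I=\{u\}$ and $J=\emptyset$ gives $w[\{u,v\},\emptyset]=0$. Hence $A$ is independent with probability one, and $y(S)=\mathsf E|A|\le\alpha(G[S])$. ∎

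**Noisy Graphs.** A *change* adds or removes one edge or one vertex. A removed vertex takes its edges with it. The *distance* of $G$ from the $H$-minor-free graphs is the least number of changes that make $G$ $H$-minor-free.

## 3 Max Independent Set on Minor-Free Graphs

### 3.1 Cutting into Small Components

The weights in the next lemma record how many original vertices a contracted vertex represents.

**Lemma 2.** *Let $h,\ell\ge2$ be integers and let $s>0$. Let $F$ be a $K_h$-minor-free graph with vertex weights $\mu(v)\in[0,s]$ and total weight $W$. Then there is a vertex set $X$ with $\mu(X)\le 2(h-2)W/\ell$ such that every component of $F-X$ has weight at most $\ell^{2(h-2)}s$.*

*Proof.* We use induction on $h$. For $h=2$ there are no edges, and $X=\emptyset$ works. Let $h\ge3$. Components can be treated separately, so assume that $F$ is connected. Fix a breadth-first search tree. Its *layers* are the sets of vertices at each given distance from the root.

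*Delete layers.* Group the layers by their distance modulo $\ell$, and delete the group of least weight. This costs at most $W/\ell$. The other layers form *slabs*, each a maximal run of fewer than $\ell$ consecutive layers. No edge joins two different slabs.

*Delete heavy vertices.* For a vertex $v$ in a slab, let $D(v)$ consist of $v$ and its descendants in that slab. Call $v$ *heavy* if $\mu(D(v))>\ell^2s$, and *light* otherwise. Each vertex lies in at most $\ell$ of the sets $D(v)$, so $\sum_v\mu(D(v))\le\ell W$. There are therefore at most $W/(\ell s)$ heavy vertices. Delete them, at a cost of at most $W/\ell$.

*Contract.* The maximal sets $D(v)$ with $v$ light partition the remaining vertices. Call these sets *pieces*. Each piece is connected and has weight at most $\ell^2s$. Contract each piece to a vertex of the same weight, obtaining a graph $F'$.

We claim that $F'$ is $K_{h-1}$-minor-free. It suffices to check this for one slab. Let $R$ consist of the heavy vertices of the slab and all vertices in earlier layers. If $R$ is empty, then the slab contains the root and the root is light, so the slab contracts to a single vertex. Otherwise $R$ is closed under taking parents, so it is connected and contains the root. By maximality, the top vertex of each piece in the slab has its parent in $R$. The Observation now gives the claim.

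Apply the induction hypothesis to $F'$, with $\ell^2s$ in place of $s$. It deletes pieces of total weight at most $2(h-3)W/\ell$, and leaves components of weight at most $\ell^{2(h-3)}\cdot\ell^2s$. Let $X$ consist of these pieces and the vertices deleted in the first two steps. ∎

### 3.2 Bounding the Integrality Gap

Lemma 2 deletes a small fraction of the vertices. To compare this loss with the optimum, we need the optimum to be large.

**Lemma 3 (Duchet and Meyniel [10]).** *For $h\ge2$, every $K_h$-minor-free graph $F$ has at most $2(h-1)\alpha(F)$ vertices.*

*Proof.* We use induction on $h$, the case $h=2$ being trivial. Let $h\ge3$. Both sides add over components, so assume that $F$ is connected.

Let $R$ be a maximal connected vertex set with $|R|\le2\alpha(F[R])$. Such a set exists, since a single vertex qualifies. If some vertex were at distance two from $R$, we could add it to $R$ together with a neighbour joining it to $R$. This would raise $|R|$ by two and $\alpha(F[R])$ by at least one, contradicting maximality.

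So every vertex outside $R$ has a neighbour in $R$, and $F-R$ is $K_{h-1}$-minor-free by the Observation. By induction, $|V(F)|\le2\alpha(F)+2(h-2)\alpha(F)$. ∎

**Theorem 1.** *Let $h\ge2$, $0<\epsilon\le1$ and $r=\lceil4h^2/\epsilon\rceil^{2h}$. Let $y$ be a level-$r$ solution for an arbitrary graph $G$. Then every $K_h$-minor-free induced subgraph $F$ of $G$ satisfies*
$$y(V(F))\le(1+\epsilon)\alpha(F).$$

*Proof.* Apply Lemma 2 to $F$ with unit weights, $s=1$ and $\ell=\lceil4h^2/\epsilon\rceil$. By Lemma 3,
$$|X|\le\frac{2h\,|V(F)|}{\ell}\le\frac{4h^2\alpha(F)}{\ell}\le\epsilon\,\alpha(F).$$
Every component $C$ of $F-X$ has at most $r$ vertices, so Lemma 1 gives
$$y(V(F))\le|X|+\sum_C\alpha(C)=|X|+\alpha(F-X)\le(1+\epsilon)\alpha(F).\qquad∎$$

## 4 Main Result: Max Independent Set on Noisy Minor-Free Graphs

**Theorem 2.** *Let $H$ have $h\ge2$ vertices, let $0<\epsilon\le1$, and put $r=\lceil4h^2/\epsilon\rceil^{2h}$. Let $G$ be an $n$-vertex graph at distance $d$ from the $H$-minor-free graphs. Then every level-$r$ solution $y$ for $G$ satisfies*
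$$y(V(G))\le(1+\epsilon)\alpha(G)+d.$$
*If $d\le n/2$, the integrality gap is at most $1+\epsilon+4hd/n$.*

*Proof.* Take $d$ changes that make $G$ $H$-minor-free. Let $Z$ consist of each vertex of $G$ that is removed, and one end of each edge of $G$ that is removed by an edge change. Then $|Z|\le d$. The graph $F=G-Z$ is a subgraph of the changed graph, so it is $K_h$-minor-free. By Theorem 1,
$$y(V(G))\le y(V(F))+|Z|\le(1+\epsilon)\alpha(G)+d.$$
If $d\le n/2$, Lemma 3 gives $\alpha(G)\ge\alpha(F)\ge(n-d)/(2h)\ge n/(4h)$. Dividing by $\alpha(G)$ completes the proof. ∎

This implies Theorem 5 of [16]. For $\epsilon>1$, use the level for $\epsilon=1$.

**The range of $d$.** Suppose that distance is instead measured with a vertex removable only once it is isolated. Then the gap is at most $1+\epsilon+8hd/n$ for every $d$, so the constant hidden in the hypothesis of [16] may be arbitrary.

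Only the case $d>n/2$ is new. Deleting some set of at most $d$ edges makes $G$ $K_h$-minor-free. By Turán's theorem, some set of at least $n^2/(n+2d)\ge n^2/(4d)$ vertices spans none of these edges. Lemma 3 applied to this set gives $\alpha(G)\ge n^2/(8hd)$, so the gap is at most $n/\alpha(G)\le8hd/n$.

## 5 Discussion

For fixed $H$, the level in Theorem 2 is polynomial in $1/\epsilon$, but the exponent grows with $h$. The main theorem of [16] asks only for a level depending on $H$ and $\epsilon$, so this is enough. Longer arguments give smaller levels. Replacing Lemma 2 by recursive use of the separator theorem of [1] makes $r$ polynomial in both $h$ and $1/\epsilon$. For planar graphs, the separate tree-width argument in [16] needs only $O(1/\epsilon)$ rounds. Our proof recovers neither bound.

The exponent arises because the pieces may grow by a factor of $\ell^2$ in each of the $h-2$ contractions. It would be interesting to know whether an equally short induction can keep their size polynomial in $h$ and $\ell$.

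## References

1. N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.*, 3(4):801–808, 1990.
2. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41(1):153–180, 1994.
3. N. Bansal, D. Reichman, S. W. Umboh. LP-based robust algorithms for noisy minor-free and bounded treewidth graphs. In *SODA*, 2017. arXiv:1606.05198.
4. D. Bienstock, N. Ozbay. Tree-width and the Sherali-Adams operator. *Discrete Optimization*, 1(1):13–21, 2004.
5. É. Bonnet, T. Korhonen, H. Le, J. Li, T. Masařík. Separator theorem for minor-free graphs in linear time. In *STOC*, 2026. arXiv:2512.01587.
6. T. M. Chan, S. Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. *Discrete Comput. Geom.*, 48(2):373–392, 2012.
7. J. Conroy, H. Le, J. Spalding-Jamieson. $K_h$-minor-free graphs have balanced separators of size $O(h\sqrt n)$. arXiv:2611.00663, 2026.
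8. A. Czygrinow, M. Hańćkowiak, W. Wawrzyniak. Fast distributed approximations in planar graphs. In *DISC*, 2008.
9. M. DeVos, G. Ding, B. Oporowski, D. P. Sanders, B. Reed, P. Seymour, D. Vertigan. Excluding any graph as a minor allows a low tree-width 2-coloring. *J. Combin. Theory Ser. B*, 91(1):25–41, 2004.
10. P. Duchet, H. Meyniel. On Hadwiger's number and the stability number. *Ann. Discrete Math.*, 13:71–73, 1982.
11. Z. Dvořák. Baker game and polynomial-time approximation schemes. In *SODA*, 2020. arXiv:1901.01797.
12. P. Klein, S. Plotkin, S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *STOC*, 1993.
13. A. Kostochka. The minimum Hadwiger number for graphs with a given mean degree of vertices. *Metody Diskret. Analiz.*, 38:37–58, 1982.
14. X. Lin. On separators in $K_h$-minor-free graphs. arXiv:2610.40270, 2026.
15. R. J. Lipton, R. E. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.*, 9(3):615–627, 1980.
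16. A. Magen, M. Moharrami. Robust algorithms for Max Independent Set on minor-free graphs based on the Sherali-Adams hierarchy. In *APPROX-RANDOM*, 2009.
17. S. Plotkin, S. Rao, W. D. Smith. Shallow excluded minors and improved graph decompositions. In *SODA*, 1994.
18. H. D. Sherali, W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 3(3):411–430, 1990.
19. A. Thomason. An extremal function for contractions of graphs. *Math. Proc. Cambridge Philos. Soc.*, 95:261–265, 1984.
20. K. Wagner. Beweis einer Abschwächung der Hadwiger-Vermutung. *Math. Ann.*, 153:139–141, 1964.
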